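# How Tight Can Moment Bounds for Jensen's Gap Be? A Cube Law for Heavy-Tailed Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Jensen's gap for the logarithm can be bounded using positive and negative integer moments. In variational inference, such bounds are tightened by applying them to the mean of $n$ importance weights. We determine how accurate this procedure can be when any number of moments may be combined in any way. For a weight $X$ with a Pareto-type right tail and a left tail that is not too thin, the smallest possible error is of exact order $n\,\mathbb P(X>n^3)$. We give explicit bounds attaining this order and, under a convexity condition, compute the asymptotic constant in terms of Bessel functions. The known Taylor upper bound, at its best order, has error of order $n\,\mathbb P(X>n^2)$, and the Taylor lower bound has error at least of order $n\,\mathbb P(X>n)$. For log-normal weights, these three errors are $\exp\{-(c+o(1))\log^2n/(2\sigma^2)\}$ with $c=9$, $4$, and $1$, respectively.

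## 1 Introduction

For a positive random variable $Y$, Jensen's inequality [2] asserts that *Jensen's gap*
$$\mathcal{JG}(Y)=\log \mathbb EY-\mathbb E\log Y$$
is nonnegative. In variational inference, $Y$ is typically the mean $\bar X_n$ of $n$ independent copies of an importance weight $X$. The gap is then the difference between the log-likelihood and its importance-weighted lower bound [3].

Mazur, Dziarmaga, Kościelniak, and Struski [1] used Taylor's expansion to bound $\mathcal{JG}(Y)$ from below by positive moments of $Y$, and from above by negative moments. They applied these bounds to $\bar X_n$ and motivated their tightness by a log-normal approximation of $\bar X_n$, without a convergence guarantee. Their method raises a natural question: *how accurately do all the integer moments of $\bar X_n$, taken together, determine its Jensen's gap?*

In this paper, we answer this question for two standard models of heavy-tailed weights. The results are summarized below, and the assumptions are stated in Subsection 3.2.

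| Bound | Error, Pareto-type weights | Logarithm of the error, log-normal weights |
|---|---|---|
| Lower bound of [1], best order | $\ge c\,n\,\mathbb P(X>n)$ | $\sim-\log^2n/(2\sigma^2)$ |
| Upper bound of [1], best order | $\asymp n\,\mathbb P(X>n^2)$ | $\sim-4\log^2n/(2\sigma^2)$ |
| Best possible lower or upper bound | $\asymp n\,\mathbb P(X>n^3)$ | $\sim-9\log^2n/(2\sigma^2)$ |

The cube has an informal explanation. One huge weight $X$ moves $1/\bar X_n$ to about $n/X$. Near zero, Taylor polynomials of degree $n$ resolve the scale $n^{-1}$, while Chebyshev polynomials resolve the scale $n^{-2}$. Our main task is to prove that moments of order much larger than $n$ cannot improve this rate, even when they are all finite.

## 2 Related Work

In the general setting, Taylor-type bounds were developed in [4, 5, 6] and extended in [1]. Optimal bounds for a fixed list of moments belong to the Markov–Krein theory [7], and the moment problem with both positive and negative powers was studied in [8]. Optimal moment bounds have been applied to log-determinants [9] and to Jensen's gap [10]. Recently, Sao [11] showed that finitely many positive moments cannot estimate a log-determinant uniformly well. These works do not treat the dependence on $n$ for sample means.

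In the machine learning setting, expansions of $\mathcal{JG}(\bar X_n)$ in $1/n$ under moment assumptions appear in [12, 13]. Log-normal and Pareto-type weights are studied in [14] and [15], respectively. We know of no earlier rate for the accuracy with which the moments of $\bar X_n$ determine its gap.

Our tools come from approximation theory. Lemma 1 is a version of the classical extremal property of Gauss quadrature [7]. The outer functions in our lower bounds go back to the Szegő–Krein logarithmic integral (see [16]), and condition (C) below is familiar from weighted polynomial approximation [18]. Carneiro and Littmann [17] solved one-sided approximation problems with power weights, including one for the logarithm, using Bessel functions. Our problem has a scaling limit of that kind. Our contribution is to identify this limit for sample means and to prove convergence with no restriction on the number of moments.

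## 3 Theory

We first treat a general random variable, and then sample means of Pareto-type and log-normal weights.

### 3.1 General Bounds

Since the gap is scale invariant, we assume that $\mathbb EY=1$. We begin by recalling the Taylor bounds.

**Theorem 1** (Derived from [1, Theorem 4])**.** *For odd $q$, provided that the expectations are finite,*
$$\sum_{j=1}^q\frac1j\mathbb E(1-Y)^j\le \mathcal{JG}(Y)\le-\sum_{j=1}^q\frac1j\mathbb E(1-Y^{-1})^j .$$

The errors of these bounds are $\mathbb E\rho_q(Y)$ and $\mathbb E\rho_q(1/Y)$, respectively, where
$$\rho_q(w)=-\log w-\sum_{j=1}^q\frac{(1-w)^j}{j}=\int_1^w(v-1)^q\,\frac{dv}{v}.$$
Changing the integrand gives a larger family of bounds, which uses only negative moments and the mean.

**Theorem 2.** *Let $R$ be a real polynomial with $R(0)=1$ and $R'(0)\le0$, and write $(v-1)R(v)^2=\sum_{j\ge0}b_jv^j$. Then, provided that the expectations are finite,*
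$$-\frac1{b_1}\sum_{j\ge1}\frac{b_{j+1}}{j}(\mathbb EY^{-j}-1)\le\mathcal{JG}(Y)\le\sum_{j\ge1}\frac{b_j}{j}(\mathbb EY^{-j}-1).$$

*Proof.* We have $b_0=-1$ and $b_1=1-2R'(0)>0$. Termwise integration and $\mathbb EY=1$ show that the errors of the two bounds are
$$\frac1{b_1}\mathbb E\int_1^{1/Y}(v-1)R(v)^2\frac{dv}{v^2},\qquad \mathbb E\int_1^{1/Y}(v-1)R(v)^2\frac{dv}{v}.\tag{1}$$
Both are nonnegative. ∎

We now define the best possible errors. Call a pair $(q,p)$ of positive integers *admissible* if $\mathbb EY^{-q}+\mathbb EY^p<\infty$, and put
$$\Delta^\pm_{q,p}(Y)=\sup\big\{\pm(\mathcal{JG}(Z)-\mathcal{JG}(Y)) :\ Z>0,\ \mathbb EZ^j=\mathbb EY^j\text{ for }-q\le j\le p\big\}.$$
Let $\Delta^\pm(Y)$ be the infimum over admissible pairs. Thus $\Delta^+(Y)$ is the infimum of the errors at $Y$ of all universally valid upper bounds that are functions, linear or not, of finitely many integer moments. The number $\Delta^-(Y)$ plays the same role for lower bounds.

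Let $\mathcal G^+$ and $\mathcal G^-$ denote the even and the odd real Laurent polynomials.

**Lemma 1.** *Suppose that $Y$ has a density and $\mathbb EY^{-1}<\infty$. Let $T=c/\sqrt Y$ with $c>0$, and put*
$$\lambda^\pm(r)=\inf\Big\{\mathbb E\frac{G(T)^2}{T^2+r^2}:\ G\in\mathcal G^\pm,\ |G(ir)|=1\Big\}.$$
*Then $\Delta^\pm(Y)=\int_0^\infty2r\lambda^\pm(r)\,dr$.*

*Proof.* Fix an admissible pair, and define $\lambda^\pm_{q,p}$ by allowing only exponents in $[-p,q+1]$. For such a normalized $G$ we have $G(ir)^2=\pm1$. Hence $(1\mp G(t)^2)/(t^2+r^2)$ is an even Laurent polynomial with exponents in $[-2p,2q]$. If $Z$ matches the moments of $Y$ and $T'=c/\sqrt Z$, it follows that
$$\pm\Big(\mathbb E\frac1{T^2+r^2}-\mathbb E\frac1{T'^2+r^2}\Big)=\mathbb E\frac{G(T)^2}{T^2+r^2}-\mathbb E\frac{G(T')^2}{T'^2+r^2}.\tag{2}$$
The left side is therefore at most $\lambda^\pm_{q,p}(r)$. Its integral against $2r\,dr$ is $\pm(\mathbb E\log Y-\mathbb E\log Z)$. Thus $\Delta^\pm_{q,p}\le\int2r\lambda^\pm_{q,p}\,dr$.

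For the converse, let $-m$ and $l$ be the extreme integers of the required parity in $[-p,q+1]$. Then $m\ge0$ and $l\ge1$. Apply Gauss quadrature with $(l+m)/2$ nodes, in the variable $t^2$, to the measure $t^{-2m}\mathbb P(T\in dt)$. This gives a finitely supported $T'=c/\sqrt Z>0$ such that
$$\mathbb ET'^{2j}=\mathbb ET^{2j}\qquad(-m\le j\le l-1).$$
Let $G(t)=t^{-m}Q(t^2)$, where $Q$ is the node polynomial, normalized so that $|G(ir)|=1$. The matched moments suffice for (2), and $G(T')=0$. Consequently,
$$\pm(\mathbb E\log Y-\mathbb E\log Z)\ge\int_0^\infty2r\lambda^\pm_{q,p}(r)\,dr.\tag{3}$$

Only the moments of orders $p$ and $-q$ can be unmatched. Comparing the expectations of $t^{-2}G^2$ and $G^2$ shows that they are then smaller for $Z$ than for $Y$. Denote the deficits by $A,B\ge0$. Add to the law of $Z$ the masses $AM^{-p}$ at $M$ and $BM^{-q}$ at $1/M$, normalize, and let $M\to\infty$. The moment vector tends to that of $Y$, and the expected logarithm tends to $\mathbb E\log Z$.

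The supremum of $\mp\mathbb E\log Z$ given a moment vector is a concave function of that vector. It is finite because $1-1/x\le\log x\le x-1$, so it is continuous in the interior of its domain. The moment vector of $Y$ is interior, since otherwise a supporting hyperplane would give a nonzero nonnegative Laurent polynomial with zero mean under $Y$. Hence (3) implies $\Delta^\pm_{q,p}=\int2r\lambda^\pm_{q,p}\,dr<\infty$.

Finally, every $G$ with a finite expectation in the definition of $\lambda^\pm$ is allowed for some admissible pair. Thus $\lambda^\pm_{q,p}\downarrow\lambda^\pm$, and dominated convergence completes the proof. ∎

To bound $\lambda^\pm$ from below, we use the Smirnov class $N^+$ of the upper half-plane [19, Chapter II]. It is an algebra containing $z$, $1/z$, all bounded analytic functions, and all outer functions. A member of $N^+$ whose boundary values lie in $L^1(dt/(1+t^2))$ is their Poisson integral. For real $u$ with $\int_0^\infty|u|\,dt/(1+t^2)<\infty$, the function
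$$\Phi[u](z)=\exp\Big(\frac{iz}\pi\int_0^\infty\frac{u(t)}{t^2-z^2}\,dt\Big)$$
is outer, with $|\Phi[u](t)|^2=e^{-u(|t|)}$ and $\Phi[u](-t)=\overline{\Phi[u](t)}$.

**Lemma 2.** *Let $T$ have density $h>0$. Suppose that $\Psi\in N^+$, $\Psi(-t)=\pm\overline{\Psi(t)}$, and $\int_0^\infty|\Psi|^2h^{-1}(1+t^2)^{-1}dt<\infty$. Then*
$$\lambda^\pm(r)\int_0^\infty\frac{(\operatorname{Re}\Psi(t))^2}{h(t)(t^2+r^2)}\,dt\ge\frac{\pi^2}{4r^2}|\Psi(ir)|^2 .$$

*Proof.* Let $G\in\mathcal G^\pm$ have a finite expectation in Lemma 1. By the Cauchy–Schwarz inequality, Poisson's formula applies to $G\Psi$. By symmetry it reads
$$G(ir)\Psi(ir)=\frac{2r}\pi\int_0^\infty\frac{G(t)\operatorname{Re}\Psi(t)}{t^2+r^2}\,dt.$$
A second application of the Cauchy–Schwarz inequality gives the claim. ∎

### 3.2 Estimates for Sample Means

From now on, $X$ has mean $1$ and a continuous positive density $f$ on $(0,\infty)$. We assume:

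- **(A)** $\mathbb EX^{-\beta}<\infty$ for some $\beta>0$, and $f(x)\ge\exp(-x^{-\gamma})$ near $0$ for some $\gamma\in(0,1/2)$.

We also assume one of the following:

- **(P)** $f$ is regularly varying at infinity with index $-\alpha-1$, where $\alpha>1$.
- **(LN)** $\log X$ is normal with variance $\sigma^2$. In this case (A) is automatic.

Write $S_n=n\bar X_n$ and $\Delta_n^\pm=\Delta^\pm(\bar X_n)$. Throughout, $n$ is large, and $c,C>0$ are constants independent of $n$.

Since $X$ has no positive exponential moments, its Cramér rate function is
$$\Lambda(x)=\sup_{s\ge0}\{-sx-\log\mathbb Ee^{-sX}\},\qquad x>0.$$
It is continuous and nonincreasing, and it vanishes exactly on $[1,\infty)$. By Chernoff's bound and Cramér's theorem [20, Theorem 2.2.3], for every open set $O\ni x$,
$$\mathbb P(\bar X_n\le x)\le e^{-n\Lambda(x)},\qquad\liminf_n\tfrac1n\log\mathbb P(\bar X_n\in O)\ge-\Lambda(x).\tag{4}$$
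For every $b<1$, we have
$$c\log(e/x)\le\Lambda(x)\le Cx^{-\gamma}\qquad(0<x\le b).\tag{5}$$
The left inequality follows by taking $s=1/x$ and using $\mathbb Ee^{-sX}\le Cs^{-\beta}$. The right one follows from (4) with $n=1$. In particular, $\mathbb E\bar X_n^{-1}<\infty$ for large $n$, and the constants
$$\tau=\frac1\pi\int_0^1\Lambda(v^2)\,dv,\qquad\kappa=\inf_{0<x<1/2}\frac{\Lambda(x)}{\log(1/x-1)}$$
are positive and finite. For sharp constants we use one more condition:

- **(C)** The function $y\mapsto\Lambda(e^{-y})$ is convex.

**Remark 1.** Condition (C) holds whenever $\log X$ has a log-concave density, and so it holds under (LN). Indeed, let $\psi(s)=-\log\mathbb Ee^{-sX}$. Marginals of log-concave functions are log-concave [21], so $\psi(e^u)$ is convex and $s\psi'(s)$ is nondecreasing. For $x=\psi'(s)$ we have $-x\Lambda'(x)=s\psi'(s)$, and $s$ increases as $x$ decreases.

We apply Lemma 1 with $T_n=n/\sqrt{\bar X_n}$. We write $\lambda_n^\pm$ for the resulting functions and $h_n$ for the density of $T_n$.

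**Lemma 3.** *There are numbers $p_n\to1$ such that*
$$h_n(t)\ge2p_nn^4t^{-3}\min\{f(y):\ n^3t^{-2}-2n\le y\le n^3t^{-2}\}\qquad(t\le n/2).\tag{6}$$
*Moreover,*
$$\limsup_n\frac1\pi\int_{n/2}^\infty\frac{\log^-h_n(t)}{t^2}\,dt\le\tau.\tag{7}$$

*Proof.* If $f_n$ is the density of $\bar X_n$, then $h_n(t)=2n^2t^{-3}f_n(n^2/t^2)$. On $\{S_n\ge4n\}$, the $n$ events $\{S_n-X_j<2n\}$ are disjoint. So for $x\ge4$,
$$f_n(x)\ge n^2\,\mathbb E[f(nx-S_{n-1});\,S_{n-1}<2n].$$
This gives (6) with $p_n=\mathbb P(S_{n-1}<2n)$.

Next, let $(W_1,\dots,W_n)$ be uniform on the simplex $\{w\ge0:\sum w_j=n\}$. Then
$$f_n(x)=\frac{n^nx^{n-1}}{(n-1)!}\,\mathbb E\prod_jf(xW_j).$$
Each $W_j$ has mean $1$ and density at most $1$, and $\log f(x)\ge-C(x^{-\gamma}+x)$. Jensen's inequality therefore yields
$$\log f_n(x)\ge-Cn(x^{-\gamma}+x).\tag{8}$$
Fix $x>0$ and $\eta\in(0,1)$, and let $k=\lfloor\eta n\rfloor$. Conditioning on the first $n-k$ weights gives
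$$f_n(x)\ge\mathbb P(|\bar X_{n-k}-x|<\eta x/4)\min_{[x/2,\,3x/2]}f_k.$$
Apply (4) and (8), and let $\eta\to0$. We obtain $\limsup_nn^{-1}\log^-f_n(x)\le\Lambda(x)$. Since $2\gamma<1$, estimate (8) justifies the reverse Fatou lemma:
$$\limsup_n\frac1{\pi n}\int_0^2\log^-f_n(v^2)\,dv\le\tau.$$
Substituting $v=n/t$ gives (7), because the factor $2n^2t^{-3}$ contributes only $O(\log n/n)$. ∎

We next construct test polynomials. Put $g(u)=\operatorname{arccosh}\max(1,|u|)$. Call $\theta>0$ *feasible* if $\theta=\sum_jc_j/a_j$ for finitely many $c_j>0$ and $a_j>1$ such that, for some $\varepsilon\in(0,1/2)$,
$$2\sum_jc_j\,g(u/a_j)\le(1-2\varepsilon)\Lambda(u^{-2})\qquad(u>0).$$

**Lemma 4.** *Feasible numbers exist. Under (C), they approach $\tau$ from below.*

*Proof.* By (5), $g(u/2)\le C\Lambda(u^{-2})$, which proves the first claim.

Under (C), $\Lambda(u^{-2})$ is a positive mixture of the functions $\log^+(u/b)$ with $b\ge1$. Differentiation in $u$ verifies the identity
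$$\log^+u=\frac2\pi\int_1^\infty\frac{g(u/a)}{a\sqrt{a^2-1}}\,da.$$
Hence $\Lambda(u^{-2})=2\int g(u/a)\,dM(a)$ for a positive measure $M$ on $[1,\infty)$. Since $\int_0^\infty g(u/a)u^{-2}du=\pi/(2a)$, integration against $u^{-2}du$ gives $\int dM(a)/a=\tau$. Now restrict $M$ to a large bounded interval, move its mass rightwards to a fine finite grid, and multiply it by $1-2\varepsilon$. ∎

Fix a feasible $\theta$. Let $a=\min(2,\min_ja_j)$ and $\Lambda_n(t)=n\Lambda(n^2/t^2)\mathbf 1\{t>an\}$. By (4), $n\Lambda(\bar X_n)$ is stochastically dominated by a standard exponential variable. Therefore
$$\mathbb E\big[e^{(1-\varepsilon)\Lambda_n(T_n)};\,T_n>an\big]\le\varepsilon^{-1}e^{-\varepsilon n\Lambda(a^{-2})}.\tag{9}$$

Up to sign, $\cos(d\arcsin u)$ for even $d$ and $\sin(d\arcsin u)$ for odd $d$ are Chebyshev polynomials. They are bounded by $e^{dg(u)}$ on $\mathbb R$. Let $d_j$ be the largest even integer not exceeding $c_jn$, and let $P_n$ be the even part of
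$$\prod_j\Big[\cos\Big(d_j\arcsin\frac t{na_j}\Big)+i\sin\Big((d_j-1)\arcsin\frac t{na_j}\Big)\Big].$$
Then $P_n$ is a real even polynomial, and $P_n(t)\to\cos\theta t$ locally uniformly on $\mathbb C$. For $0\le s\le1$ and $t,r>0$,
$$P_n(st)^2\le Ce^{(1-2\varepsilon)\Lambda_n(t)},\qquad P_n(ir)\ge c\,e^{\theta\min(r,\sqrt n)}.\tag{10}$$
The first inequality follows from feasibility. For the second, every factor is positive at $t=\pm ir$, and at $t=-ir$ it is at least $\exp\{(d_j-1)\operatorname{arcsinh}(r/(na_j))\}$.

### 3.3 Bounds for Pareto-Type Weights

Let $m_+$ and $m_-$ be the largest even and the largest odd integer strictly below $\alpha$. Put $\nu_\pm=\alpha-1-m_\pm\in(-1,1]$ and
$$c^\pm_\alpha=4\alpha\int_0^\infty r^{2\alpha-1}\frac{K_{\nu_\pm}(r)}{I_{\nu_\pm}(r)}\,dr\in(0,\infty),$$
where $I_\nu$ and $K_\nu$ are the modified Bessel functions.

**Theorem 3.** *Under (A) and (P), we have $\Delta_n^\pm\asymp n\,\mathbb P(X>n^3)$. If (C) also holds, then*
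$$\Delta^\pm_n\sim c^\pm_\alpha\,\tau^{-2\alpha}\,n\,\mathbb P(X>n^3).$$

*Proof.* Fix the sign, and write $m=m_\pm$ and $\nu=\nu_\pm$. We use the uniform convergence theorem, Potter's bounds, and Karamata's theorem for regularly varying functions [22, §1.5]. In particular,
$$\omega_n:=n\,\mathbb P(X>n^3)\sim n^4f(n^3)/\alpha.$$
The standard Bessel identities used below are in [24], including
$$\int_0^\infty\frac{tJ_\nu(\theta t)^2}{t^2+r^2}\,dt=I_\nu(\theta r)K_\nu(\theta r)\qquad(\nu>-1).\tag{11}$$

*Lower bound.* Put $u_n(t)=\log^+\{2\alpha\omega_nt^{2\alpha-1}/h_n(t)\}$. By (6) and regular variation, $u_n\to0$ pointwise, and $u_n(t)\le C(1+|\log t|)$ for $t\le n/2$. For $t>n/2$ we have $u_n(t)\le\log^-h_n(t)+C\log t$. Dominated convergence and (7) now give
$$\int_0^{n/2}\frac{u_n\,dt}{1+t^2}\to0,\qquad\limsup_n\tau_n\le\tau,\quad\text{where }\ \tau_n=\frac1\pi\int_0^\infty\frac{u_n\,dt}{1+t^2}.$$
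Hence, at every point of the open upper half-plane,
$$U_n(z):=e^{-i\tau_nz}\Phi[u_n](z)=\exp\Big(\frac{iz}\pi\int_0^\infty\frac{1+z^2}{t^2-z^2}\,\frac{u_n(t)\,dt}{1+t^2}\Big)\longrightarrow1.$$

Fix $\theta>\tau$. For large $n$, the functions $e^{i\theta z}U_n(z)$ are bounded by $1$, and they converge pointwise to $e^{i\theta z}$. Their boundary values therefore converge weakly in $L^2(dt/(1+t^2))$. Since the limit has modulus $1$, the convergence is strong. Thus $U_n\to1$ locally in measure on $\mathbb R$. By construction,
$$h_n(t)\ge2\alpha\omega_nt^{2\alpha-1}|U_n(t)|^2.\tag{12}$$

Let $H_\nu=J_\nu+iY_\nu$ be the first Hankel function. For $\eta\in(0,1)$, put
$$\chi(z)=\Big(\frac z{z+i}\Big)^\eta,\qquad\Psi_n(z)=z^\alpha H_\nu(\theta z)\chi(z)U_n(z).$$
The function $z^\alpha H_\nu(\theta z)e^{-i\theta z}$ is bounded by a power of $|z+i|$, so $\Psi_n\in N^+$. The identity $H_\nu(e^{i\pi}x)=-e^{-i\pi\nu}\overline{H_\nu(x)}$ gives $\Psi_n(-t)=(-1)^m\overline{\Psi_n(t)}$. Also $|H_\nu(iy)|=2K_\nu(y)/\pi$.

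We have $H_\nu(t)=O(1/t)$ at zero and $H_\nu(t)=O(t^{-1/2})$ at infinity. Thus $t|H_\nu(\theta t)\chi(t)|^2/(t^2+r^2)$ is integrable. Lemma 2, estimate (12), and dominated convergence yield
$$\liminf_n\frac{\lambda_n^\pm(r)}{\omega_n}\ \ge\ 2\alpha r^{2\alpha-2}K_\nu(\theta r)^2\chi(ir)^2\Big/\int_0^\infty\frac{t\,(\operatorname{Re}[H_\nu(\theta t)\chi(t)])^2}{t^2+r^2}\,dt.$$

Let $\eta\to0$, and write $\operatorname{Re}(H_\nu\chi)=J_\nu\operatorname{Re}\chi-Y_\nu\operatorname{Im}\chi$. Since $|\operatorname{Im}\chi(t)|\le2\eta\min(1,t)^\eta$, the second term has squared norm $O(\eta)$ in $L^2(t\,dt/(t^2+r^2))$. The denominator therefore tends to (11), and
$$\liminf_n\frac{2r\lambda^\pm_n(r)}{\omega_n}\ge4\alpha r^{2\alpha-1}\frac{K_\nu(\theta r)}{I_\nu(\theta r)}.$$
By Lemma 1 and Fatou's lemma, followed by $\theta\downarrow\tau$,
$$\liminf_n\Delta_n^\pm/\omega_n\ge c_\alpha^\pm\tau^{-2\alpha}.\tag{13}$$

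*Upper bound.* The large deviation theorem for regularly varying tails with finite mean (see [23]) states that
$$\mathbb P(S_n-n>y)\sim n\,\mathbb P(X>y)\quad\text{uniformly for }y\ge n.\tag{14}$$
It implies $\mathbb P(T_n<t)/\omega_n\to t^{2\alpha}$. Moreover, for each small $\eta>0$,
$$\mathbb P(T_n<t)\le C\omega_n(t^{2\alpha-\eta}+t^{3\alpha})\qquad(t>0).\tag{15}$$
For $t\le n/\sqrt2$ this follows from (14) and Potter's bounds. For larger $t$ it follows from $\omega_nn^{3\alpha}\to\infty$.

Now fix a feasible $\theta$. Suppose that continuous functions $\phi_n\ge0$ converge to $\phi$ locally uniformly on $(0,\infty)$, and that for some $s\in[0,2\alpha)$,
$$\phi_n(t)\le C\min(t^{-s},t^{-3\alpha-1})\,e^{(1-\varepsilon)\Lambda_n(t)}.$$
Estimate (9) controls the range $t>an$, and (15) controls the remaining small and large values of $t$. Hence
$$\mathbb E\phi_n(T_n)/\omega_n\to2\alpha\int_0^\infty\phi(t)\,t^{2\alpha-1}dt.\tag{16}$$

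Choose an integer $N\ge2\alpha+3$ and $\delta>0$ such that $2N\delta\,g(u/2)\le\varepsilon\Lambda(u^{-2})$ for all $u>0$. Let $d$ be the largest odd integer not exceeding $\delta n$, and put
$$L_n(t)=\Big(\frac{\sin(d\arcsin(t/2n))}{d\,t/2n}\Big)^N.$$
This even polynomial has real zeros and $L_n(0)=1$, so $L_n(ir)\ge1$. On $\mathbb R$ it converges locally uniformly to a function bounded by $1$, and
$$L_n(t)^2\le C(1+t)^{-2N}e^{\varepsilon\Lambda_n(t)}\qquad(t>0).\tag{17}$$

The recurrence $J_\nu(x)=2(\nu+1)J_{\nu+1}(x)/x-J_{\nu+2}(x)$ and Poisson's integral give real integrable functions $A,B$ such that
$$t^{-\nu}J_\nu(\theta t)=\int_0^1(A(s)+B(s)t^2)\cos(\theta st)\,ds.$$
Define $F_n(t)$ by replacing $\cos(\theta st)$ with $P_n(st)$, and put $G_n=t^{-m}F_nL_n\in\mathcal G^\pm$. Then
$$\liminf_n|G_n(ir)|\ge r^{1-\alpha}I_\nu(\theta r).$$
By (10), (17), and $m<\alpha$, formula (16) applies to $G_n(t)^2/(t^2+r^2)$. Together with (11), it gives
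$$\limsup_n\frac{2r\lambda_n^\pm(r)}{\omega_n}\le4\alpha r^{2\alpha-1}\frac{K_\nu(\theta r)}{I_\nu(\theta r)}.$$

To integrate this estimate, we need a dominating function. By (16), testing with $L_n$ or $t^{-1}L_n$ gives $\lambda_n^\pm(r)\le\mathbb E[T_n^{-2}L_n(T_n)^2]\le C\omega_n$ for all $r$. Testing with $t^2L_n$ or $tL_n$ gives $\lambda_n^\pm(r)\le C\omega_nr^{-4}$ for $r\ge1$. The reverse Fatou lemma now yields
$$\limsup_n\Delta_n^\pm/\omega_n\le c_\alpha^\pm\theta^{-2\alpha}.$$
Lemma 4 and (13) complete the proof. ∎

The optimal order is attained by bounds with explicit coefficients.

**Corollary 1.** *Assume (A) and (P). Let $N\ge2\alpha+3$ be an integer, let $\delta>0$ be sufficiently small, and let $d$ be the largest odd integer not exceeding $\delta n$. For $Y=\bar X_n$ and*
$$R(v)=\Big(\frac{\sin(d\arcsin(\sqrt v/2))}{d\sqrt v/2}\Big)^N,$$
*both bounds of Theorem 2 have error $O(n\,\mathbb P(X>n^3))$.*

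*Proof.* Here $R(t^2/n^2)=L_n(t)$ and $b_1=1+N(d^2-1)/12\asymp n^2$. By Fubini's theorem, the sum of the errors (1) is at most
$$C\int_0^n(1+t^{-2})L_n(t)^2\,\mathbb P(T_n<t)\frac{dt}t+C\int_n^\infty\frac{t^2}{n^2}L_n(t)^2\,\mathbb P(T_n>t)\frac{dt}t.$$
The first term is $O(\omega_n)$ by (15) and (17). The second is $O(n^{-2N})=o(\omega_n)$ by (4) and (17). Its finiteness also shows that the required moments exist. ∎

**Remark 2.** Condition (A) cannot be relaxed to allow $\gamma=1/2$. Suppose that $\mathbb E\exp(cX^{-1/2})<\infty$ for some $c>0$. Then $V=1/\bar X_n\le n/X_1$ satisfies Hardy's condition $\mathbb Ee^{c'\sqrt V}<\infty$, so its law on $[0,\infty)$ is determined by its moments [26]. Variables matching the moments of $\bar X_n$ of orders $-q,\dots,1$ therefore converge in law to $\bar X_n$ as $q\to\infty$. Their logarithms are uniformly integrable, so $\Delta_n^\pm=0$.

### 3.4 Bounds for Log-normal Weights

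Under (LN), all integer moments of $\bar X_n$ are finite. The scale $n^3$ nevertheless persists.

**Theorem 4.** *Under (LN), for any $0<\theta<\tau<\theta'$ and large $n$,*
$$c\,n\,\mathbb E\exp\big(-2\theta'\sqrt{n^3/X}\big)\le\Delta_n^\pm\le C\,n\,\mathbb E\exp\big(-2\theta\sqrt{n^3/X}\big).$$
*In particular, $\log\Delta_n^\pm\sim-9\log^2n/(2\sigma^2)$.*

*Proof.* Let $\tilde h_n(t)=2n^4t^{-3}f(n^3/t^2)$, which is $n$ times the density of $\sqrt{n^3/X}$.

*Lower bound.* Write $\Pi_ru=\frac{2r}\pi\int_0^\infty u(t)(t^2+r^2)^{-1}dt$. Lemma 2, applied to $\Phi[-\log h_n]$ or $i\Phi[-\log h_n]$, gives
$$2r\lambda_n^\pm(r)\ge\pi\exp(\Pi_r\log h_n).$$
Since $f$ is eventually decreasing, (6) gives $h_n\ge\tilde h_n/2$ on $(0,n/2]$. On $(n/2,\infty)$ we have $\tilde h_n\le Cn$. Hence, by (7), for large $n$ and all $r>0$,
$$\Pi_r\log h_n\ge\Pi_r\log\tilde h_n-\log2-2\theta'r.$$
The function $\log\tilde h_n$ is quadratic in $\log t$, with leading coefficient $-2/\sigma^2$. Under $\Pi_r$, the variable $\log(t/r)$ has mean $0$ and variance $\pi^2/4$. Thus
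$$\Pi_r\log\tilde h_n=\log\tilde h_n(r)-\pi^2/(2\sigma^2).$$
It follows that $2r\lambda_n^\pm(r)\ge c\,\tilde h_n(r)e^{-2\theta'r}$, and Lemma 1 gives the lower bound.

*Upper bound.* We first show that
$$\mathbb ES_n^m\le n\,\mathbb EX^m\,(1+ne^{-\sigma^2m/2})^m.\tag{18}$$
Expand $S_n^m$ as a sum over $m$-tuples of indices. At most $n\binom mjn^j$ tuples have largest multiplicity $m-j$. Since $\mathbb EX^k=e^{\sigma^2k(k-1)/2}$, each contributes at most $e^{\sigma^2m(m-j-1)/2}$. Summing over $j$ gives (18).

By Lemma 4 and monotonicity, we may assume that $\theta$ is feasible. Let $r\le r_n:=\log^3n$ and $y=n^3/r^2$. Choose an integer $m$ of the required parity within distance $1$ of $\frac12+\sigma^{-2}\log y$. Then $\sigma^2m\ge\frac52\log n$, so the last factor in (18) is bounded uniformly in $n$ and $r$. Completing the square gives $y^{-m}\mathbb EX^m\le Cyf(y)$.

By (9), (10), and $\mathbb ET_n^{-2m}\ge n^{-2m}$,
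$$\mathbb E[T_n^{-2m}P_n(T_n)^2]\le C\,\mathbb ET_n^{-2m}\le Cn^{1-3m}\mathbb EX^m.$$
Testing with $t^{-m}P_n$ therefore yields
$$2r\lambda_n^\pm(r)\le Cr^{-1}e^{-2\theta r}\,ny^{-m}\mathbb EX^m\le C\tilde h_n(r)e^{-2\theta r}\qquad(r\le r_n).$$

For $r>r_n$, test with $t^jP_n$, where $j\in\{1,2\}$ has the required parity. By (5), (9), and (10), $\mathbb E[T_n^{2j}P_n(T_n)^2]\le Cn^4$. Hence
$$2r\lambda_n^\pm(r)\le Cn^4r^{-3}e^{-2\theta r_n}\qquad(r>r_n).$$
Finally, for every $\theta>0$,
$$e^{-2\theta}\,\mathbb P(X>n^3)\le\mathbb E\exp\big(-2\theta\sqrt{n^3/X}\big)\le\mathbb P(X>n^3/r_n^2)+e^{-2\theta r_n}.$$
Both outer expressions have logarithm asymptotic to $-9\log^2n/(2\sigma^2)$. Thus the range $r>r_n$ is negligible in Lemma 1, and both assertions follow. ∎

## 4 Applications

### 4.1 Comparison With the Results of [1]

Let $\mathcal E_n^-=\inf_q\mathbb E\rho_q(\bar X_n)$ and $\mathcal E_n^+=\inf_q\mathbb E\rho_q(1/\bar X_n)$, where $q$ runs over the positive odd integers. These are the errors of the bounds in Theorem 1 at their best orders.

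**Theorem 5.** *Under (A) and (P),*
$$\mathcal E_n^-\ge c\,n\,\mathbb P(X>n),\qquad\mathcal E_n^+\sim\Gamma(\alpha)\kappa^{-\alpha}\,n\,\mathbb P(X>n^2),$$
*and the best order for the upper bound satisfies $q\sim\kappa n$. Under (LN),*
$$\log\mathcal E_n^-\sim-\frac{\log^2n}{2\sigma^2},\qquad\log\mathcal E_n^+\sim-\frac{4\log^2n}{2\sigma^2}.$$

*Proof.* By Fubini's theorem, $\mathbb E\rho_q(1/\bar X_n)=A_n(q)+B_n(q)$, where
$$A_n(q)=\int_0^1(1-v)^q\,\mathbb P(\bar X_n>1/v)\frac{dv}v,\qquad B_n(q)=\int_1^\infty(v-1)^q\,\mathbb P(\bar X_n<1/v)\frac{dv}v.$$

If $\theta>\kappa$, continuity gives $2<v_0<v_1$ with $\theta\log(v_0-1)>\Lambda(1/v_1)$. Integrating over $[v_0,v_1]$ and using (4), we see that $B_n(q)\to\infty$ uniformly for $q\ge\theta n$.

If $0<\theta<\kappa$, let $q$ be the largest odd integer not exceeding $\theta n$. Then (4), (5), and the definition of $\kappa$ give
$$B_n(q)\le2^{-q}+\int_{3/2}^\infty e^{-(1-\theta/\kappa)n\Lambda(1/v)}\frac{dv}v=O(e^{-cn}).$$
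Since $A_n$ decreases in $q$, it remains to estimate $A_n(\theta n)$ for fixed $\theta$ on either side of $\kappa$.

Under (P), substitute $v=y/n$. The range $v>1/2$ is exponentially small. On the rest, (14), Potter's bounds, and dominated convergence give
$$\frac{A_n(\theta n)}{n\,\mathbb P(X>n^2)}\to\int_0^\infty e^{-\theta y}y^{\alpha-1}dy=\Gamma(\alpha)\theta^{-\alpha}.$$
This limit is continuous and strictly decreasing in $\theta$, which proves both claims about the upper bound.

Under (LN), the range $1/n\le v\le2/n$ gives $A_n(\theta n)\ge c\,\mathbb P(X>n^2)$. Conversely, split the integral at $v=n^{-1}\log^3n$ and apply Markov's inequality with $m=\lceil2\sigma^{-2}\log n\rceil$. By (18),
$$A_n(\theta n)\le(n^{-2}\log^3n)^m\,\mathbb ES_n^m+e^{-\theta\log^3n}\log n\le\exp\{-(2+o(1))\sigma^{-2}\log^2n\}.$$

We turn to $\mathcal E_n^-$. For every odd $q$ and $w\ge3$, we have $\rho_q(w)\ge\log(3/2)$. Hence
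$$\mathcal E_n^-\ge c\,\mathbb P(\max_jX_j>3n)\ge c\,n\,\mathbb P(X>3n),$$
which gives the lower estimates in both cases.

For the matching estimate under (LN), use
$$\rho_q(w)\le2(w-1)^{q+1}+w^{-1}\mathbf 1\{w<1/2\}.$$
The last term has exponentially small expectation by (4) and (5). Take an even $m=q+1=\sigma^{-2}\log n+O(1)$. Rosenthal's inequality, whose constant is at most $(Cm)^m$ [25], gives
$$\mathbb E(\bar X_n-1)^m\le(Cm)^m\big(n^{-m/2}+n^{1-m}\mathbb EX^m\big)=\exp\{-(1+o(1))\log^2n/(2\sigma^2)\}.\quad∎$$

### 4.2 Log-Likelihood Estimation

In a latent variable model with encoder $q(z|x)$, let $X=p(Z|x)/q(Z|x)$ with $Z\sim q(\cdot|x)$. Then $\log p(x)$ equals the $n$-sample importance-weighted bound plus $\mathcal{JG}(\bar X_n)$. All the errors above are therefore also errors in the log-likelihood.

**Gaussian Posterior.** Let the encoder be standard normal on $\mathbb R^4$, and let the posterior be centered normal with covariance $\operatorname{diag}(3,3,\frac12,\frac12)$. Then
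$$\log X=\log\tfrac23+\tfrac23E_1-E_2,$$
where $E_1,E_2$ are independent standard exponential variables. Conditions (A), (P), and (C) hold with $\alpha=3/2$. The Taylor lower bound has error at least of order $n^{-1/2}$, the best Taylor upper bound has error of order $n^{-2}$, and Corollary 1 attains the optimal order $n^{-7/2}$.

Since $K_{\pm1/2}(r)/I_{\pm1/2}(r)=\pi/(e^{2r}\mp1)$, the constants in Theorem 3 are
$$c^+_{3/2}=\tfrac32\pi\zeta(3),\qquad c^-_{3/2}=\tfrac98\pi\zeta(3).$$

**Log-normal Approximation.** Suppose, as proposed in [1], that $\bar X_n$ is treated as a log-normal variable $Y$ with mean $1$ and log-variance $O(1/n)$. For $W=Y^{\pm1}$, we have $\rho_q(W)\le2^{-q}$ when $|\log W|\le1/3$, and $\rho_q(W)\le e^{(q+1)|\log W|}$ always. Taking $q$ to be a small multiple of $n$ thus makes both Taylor errors $O(e^{-cn})$.

By Theorem 4, no moment bound achieves this accuracy for the actual mean, even when the individual weights are exactly log-normal. The approximation misses the single large weight that determines the error.

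## 5 Conclusions

We determined how accurately the integer moments of an importance-weighted mean locate its Jensen's gap. For both Pareto-type and log-normal weights, the obstruction is one weight of size about $n^3$. The Taylor upper and lower bounds are already obstructed by weights of size about $n^2$ and $n$. The right tail of the weight sets the rate, and the lower large deviations of the mean enter through the constants $\tau$ and $\kappa$.

**Limitations.** Our results concern exact integer moments of $\bar X_n$. The coefficients in Corollary 1 are large and alternate in sign, so estimating that bound from samples may be unstable, and we have not tested it on data. Without (C), Theorem 3 gives the exact order but not the constant. For the Taylor lower bound under (P), we prove only a lower estimate of the error.

## References

[1] M. Mazur, T. Dziarmaga, P. Kościelniak, Ł. Struski. Tight bounds for Jensen's gap with applications to variational inference. arXiv:2502.03988, 2025.

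[2] J. L. W. V. Jensen. Sur les fonctions convexes et les inégalités entre les valeurs moyennes. *Acta Math.* 30, 1906.

[3] Y. Burda, R. Grosse, R. Salakhutdinov. Importance weighted autoencoders. arXiv:1509.00519, 2015.

[4] Ł. Struski, M. Mazur, P. Batorski, P. Spurek, J. Tabor. Bounding evidence and estimating log-likelihood in VAE. *AISTATS*, 2023.

[5] J. G. Liao, A. Berg. Sharpening Jensen's inequality. *Amer. Statist.* 73, 2019.

[6] S. K. Lee, J. H. Chang, H.-M. Kim. Further sharpening of Jensen's inequality. *Statistics* 55, 2021.

[7] S. Karlin, W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.

[8] W. B. Jones, W. J. Thron, H. Waadeland. A strong Stieltjes moment problem. *Trans. Amer. Math. Soc.* 261, 1980.

[9] Z. Bai, G. H. Golub. Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices. *Ann. Numer. Math.* 4, 1997.

[10] A. M. Timpanaro. A convex analysis approach to tight expectation inequalities. arXiv:2102.12352, 2021.

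[11] P. Sao. What trace powers reveal about log-determinants: closed-form estimators, certificates, and failure modes. arXiv:2601.12612, 2026.

[12] J. Domke, D. Sheldon. Importance weighting and variational inference. arXiv:1808.09034, 2018.

[13] S. Nowozin. Debiasing evidence approximations: on importance-weighted autoencoders and jackknife variational inference. *ICLR*, 2018.

[14] K. Daudel, J. Benton, Y. Shi, A. Doucet. Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. arXiv:2210.06226, 2022.

[15] A. K. Dhaka, A. Catalina, M. Welandawe, M. R. Andersen, J. Huggins, A. Vehtari. Challenges and opportunities in high-dimensional variational inference. arXiv:2103.01085, 2021.

[16] N. I. Akhiezer. *The Classical Moment Problem*. Oliver and Boyd, 1965.

[17] E. Carneiro, F. Littmann. Extremal functions in de Branges and Euclidean spaces. *Adv. Math.* 260, 2014.

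[18] E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[19] J. B. Garnett. *Bounded Analytic Functions*. Springer, 2007.

[20] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[21] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[22] N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[23] K. W. Ng, Q. Tang, J.-A. Yan, H. Yang. Precise large deviations for sums of random variables with consistently varying tails. *J. Appl. Probab.* 41, 2004.

[24] G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

[25] W. B. Johnson, G. Schechtman, J. Zinn. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.* 13, 1985.

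[26] J. Stoyanov, G. D. Lin. Hardy's condition in the moment problem for probability distributions. *Theory Probab. Appl.* 57, 2013.
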